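\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\F{\mathbb{F}}\def\P{\mathbb{P}}\def\T{\mathbb{T}}
\def\1{\mathbf{1}}
\def\Ac{\mathcal{A}}\def\Cc{\mathcal{C}}\def\Dc{\mathcal{D}}\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}\def\Lc{\mathcal{L}}\def\Nc{\mathcal{N}}\def\Pc{\mathcal{P}}
\def\Uc{\mathcal{U}}\def\Wc{\mathcal{W}}\def\Yc{\mathcal{Y}}\def\Zc{\mathcal{Z}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lem}[Theorem]{Lemma}
\newtheorem{Pro}[Theorem]{Proposition}
\newtheorem{cor}[Theorem]{Corollary}
\newtheorem{assumption}[Theorem]{Assumption}
\newtheorem{rem}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Level-set representation for state-constrained McKean-Vlasov control with rigid common noise: exactness at all but countably many levels}
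\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The level-set method recovers the value of a state-constrained control problem from the zero set of an unconstrained one. For mean-field control, Germain, Pham and Warin state this representation for linear-convex models, or assuming that optimal controls exist. We prove it, at all but countably many levels of the constraint, without convexity, existence of optimal controls or any controllability condition. The dynamics and the constraints are Lipschitz, and the controls are bounded or have a superquadratic cost. The common noise may be controlled nonlinearly, but must act on the constrained variables by rigid motions. This holds when its volatility does not depend on the state or on the law of the state. A similar result is obtained for almost sure constraints on the state itself, without common noise and with a volatility that depends only on time and control.

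Both the exceptional set and the rigidity condition are needed. Any countable subset of $(0,1)$ can be the set of positive exceptional levels, and an exceptional level can occur even in the linear-convex model, so that the earlier theorem needs a correction. For linear common volatilities with constant matrices, rigidity is necessary and sufficient for the result to hold for all choices of the other data.
\end{abstract}

\section{Introduction}

The control of McKean-Vlasov equations is well understood when the state is free, see \cite{CD18,PW17,L17,DPT22}. Risk limits and capacity limits lead to constraints on the law of the state. For these, one may consult \cite{BDK20} on target problems, \cite{D23,CC24} on optimality conditions and stability under qualification conditions, and \cite{BWY25} on existence by relaxation.

The level-set method \cite{ABZ13,BPZ16} is designed for problems where no qualification or controllability condition is available. One fixes a budget $z$, minimizes the excess of the cost over $z$ plus a penalty for violating the constraint, and looks for the smallest budget $\Zc$ at which this infimum vanishes. In the stochastic case, the identity between $\Zc$ and the constrained value $V$ is proved in \cite{BPZ16,BP18,M20} assuming that the infimum is attained, a property which is then checked by convexity arguments.

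Germain, Pham and Warin \cite{GPW} brought the method to mean-field control. Without common noise, they bound $V$ between $\Zc$ and the limit of $\Zc$ for tightened constraints \cite[Theorem 2.4]{GPW}. Their representation theorem \cite[Theorem 2.11]{GPW} asserts that $V=\Zc$ for linear dynamics, convex costs and convex constraints on the mean, as soon as $V$ is finite. With common noise, they obtain $V=\Zc$ assuming that optimal controls exist \cite[Theorem 4.5]{GPW}. The difficulty there is that the constraint must hold almost surely, while the penalty is an expectation. A nearly optimal control may commit a large violation on an unlikely event, and it may be too late to react once the violation is in sight. Bouchard and Nutz \cite{BN12} meet the same difficulty for standard diffusions. Their Lemma 2.8 takes as a hypothesis that such controls can be repaired, and they verify it when a feedback keeping the state in the domain is given.

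In this paper we prove that the repair is possible with no such feedback, at the price of an arbitrarily small increase of the level $c$ of the constraint. We work with Lipschitz dynamics and constraints, and with bounded controls or a superquadratic control cost (Assumption \ref{ass:data}). The results are as follows.
\begin{itemize}
\item If the common noise is rigid (Assumption \ref{ass:rigid}), then $\Zc(c)=V(c+)$ for every $c$. Hence $V(c)=\Zc(c)$ exactly at the levels where $V$ is right-continuous, which are all but countably many (Theorem \ref{th:main}). In two convex situations, one of which allows nonlinear dynamics and any control set, only the lowest feasible level can be exceptional (Corollary \ref{cor:convex}).
\item Without common noise, the same identity holds for almost sure constraints on the state, if the interaction is through the law of the state and the volatility depends only on time and control (Theorem \ref{th:as}). For standard diffusions with rigid noise, this removes the existence hypothesis of \cite{BPZ16} at all but countably many levels (Proposition \ref{pro:standard}).
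\item The statement \cite[Theorem 2.11]{GPW} is false without a further hypothesis, and ``countable'' cannot be improved. For linear common volatilities with constant matrices, a failure of rigidity allows a gap at every feasible level (Section \ref{sec:sharp}).
\end{itemize}

The proof follows a nearly admissible control until the conditional law leaves a finite union of tubes, then restarts with another nearly admissible control at a slightly higher level, and so on. The tubes are chosen so that a restart costs at most $R$ and has probability $o(1/R)$. Almost surely there are finitely many restarts. Several ingredients are borrowed. The compactness argument is of the type used in \cite{L17,DPT22}, and the pasting of countably many controls comes from \cite{BT11,BN12}. Successive approximation with prescribed tolerances is familiar from deterministic relaxation theory, see \cite{ISW03}.

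Section \ref{sec:main} states and proves the representation. Section \ref{sec:as} extends it to almost sure constraints on the state, and Section \ref{sec:sharp} contains the counterexamples.

\section{Mean-field control with constraints on the conditional law}\label{sec:main}

Let $\Omega=\Omega^0\times\Omega^1$ with the product probability $\P$. Here $\Omega^0$ is the Wiener space of a $k$-dimensional Brownian motion $W^0$, and $k=0$ means that there is no common noise. The space $\Omega^1$ is the product of $[0,1]$, carrying a uniform variable $U$, and the Wiener space of a $d$-dimensional Brownian motion $W$. The augmented filtrations generated by $W^0$, $(U,W)$ and $(U,W,W^0)$ are $\F^0$, $\F^1$ and $\F$. We write $\E^1$, $\Lc^1$ and $\|\cdot\|$ for the expectation, the law and the $L^2$ norm on $\Omega^1$, and we set $H_t=L^2(\Omega^1,\Fc^1_t;\R^d)$. The spaces $\Pc_2$ carry the Wasserstein distance $\Wc_2$, and $\|\nu\|^2$ is the second moment of $\nu$.

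Fix $T>0$, $p>2$, a Borel set $A\subset\R^q$, a point $a_0\in A$, and $X_0\in H_0$. Let $\Ac$ be the set of $A$-valued $\F$-progressive processes with $\E\int_0^T|\alpha_t|^p\di t<\infty$, endowed with the $L^p$ distance. The dynamics and the cost are
\begin{align}
\di X_t&=b(t,X_t,\alpha_t,\nu_t)\,\di t+\sigma(t,X_t,\alpha_t,\nu_t)\,\di W_t+\sigma^0(t,X_t,\alpha_t,\nu_t)\,\di W^0_t,\label{eq:sde}\\
J(\alpha)&=\E[C^\alpha],\qquad C^\alpha=\int_0^T\widehat f(t,\nu_t)\,\di t+\widehat g(\mu_T),\notag
\end{align}
where $\nu_t=\Lc^1(X_t,\alpha_t)$ and $\mu_t=\mu^\alpha_t=\Lc^1(X_t)$ are the conditional laws given $W^0$, and
\[
\widehat f(t,\nu)=\int f(t,x,a,\nu)\,\nu(\di x,\di a),\qquad \widehat g(\mu)=\int g(x,\mu)\,\mu(\di x).
\]
The flow $\mu^\alpha$ is a random element of the Polish space $\Cc=C([0,T];\Pc_2(\R^d))$. Given a running constraint $\Psi$ and a terminal constraint $\varphi$, put
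\[
S_t(m)=\max\Big\{\sup_{s\in[t,T]}\Psi(s,m_s),\ \varphi(m_T)\Big\},\qquad m\in\Cc.
\]
A control is \emph{admissible at level} $c\in\R$ if $S_0(\mu^\alpha)\le c$ a.s. With $\inf\emptyset=+\infty$, the value is
\[
V(c)=\inf\{J(\alpha):\ \alpha\in\Ac\text{ is admissible at level }c\}.
\]
It is nonincreasing in $c$, and $V(c\pm)$ denote its one-sided limits.

\begin{assumption}\label{ass:data}
The functions $b,\sigma,\sigma^0,f$ are Borel, and continuous in $(x,a,\nu)$. There are $L,\kappa>0$ such that the following holds for all values of the arguments.
\begin{enumerate}
\item The function $h=(b,\sigma,\sigma^0)$ is $L$-Lipschitz in $(x,\nu)$, and $|h|\le L(1+|x|+|a|+\|\nu\|)$.
\item We have $|g|\le L(1+|x|^2+\|\mu\|^2)$ and
\begin{gather*}
\kappa|a|^p-L(1+|x|^2+\|\nu\|^2)\le f\le L(1+|x|^2+|a|^p+\|\nu\|^2),\\
|f(t,x,a,\nu)-f(t,x',a,\nu')|\le L(1+|x|+|x'|+|a|+\|\nu\|+\|\nu'\|)\big(|x-x'|+\Wc_2(\nu,\nu')\big),
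\end{gather*}
and $g$ satisfies the last inequality without the term $|a|$.
\item The function $\Psi$ is continuous, and $\Psi(t,\cdot)$ and $\varphi$ are $L$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{assumption}[Rigid common noise]\label{ass:rigid}
There is $d_0\le d$ such that, with $\Pi$ the projection on the first $d_0$ coordinates:
\begin{enumerate}
\item $\Pi b$, $\Pi\sigma$, $\Psi$ and $\varphi$ depend on the state only through $\Pi x$, both directly and in their measure argument.
\item With $\nu_A$ the marginal of $\nu$ on $A$, the columns of $\Pi\sigma^0$ have the form
\[
\Pi\sigma^0_j(t,x,a,\nu)=\gamma_j(t,a,\nu_A)+D_j(t)\Pi x+\bar D_j(t)\int\Pi x'\,\nu(\di x',\di a'),
\]
and there are symmetric positive definite matrices $Q,\bar Q$ such that all the matrices $QD_j(t)$ and $\bar Q(D_j+\bar D_j)(t)$ are skew-symmetric.
\end{enumerate}
\end{assumption}

\begin{rem}
The scope of these assumptions is the following.
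\begin{itemize}
\item The set $A$ need not be convex or closed. If it is bounded, the terms $|a|^p$ play no role. Both volatilities may be controlled and degenerate.
\item Assumption \ref{ass:rigid} holds with $d_0=d$ whenever $\sigma^0=\sigma^0(t,a,\nu_A)$, and then it does not restrict $b$ or $\sigma$. Taking $d_0<d$ allows further variables, such as prices, which enter the cost and have an arbitrary Lipschitz common volatility.
\item For $\Psi$ one may take the mean of a Lipschitz loss, a standard deviation, an expected shortfall, the distance $\Wc_2$ to a continuous benchmark flow, or a finite maximum of these. If there is no terminal constraint, take $\varphi=\Psi(T,\cdot)$.
\end{itemize}
\end{rem}

\subsection{The auxiliary control problem}

Define the penalty
\[
P_c(m)=\int_0^T\{\Psi(t,m_t)-c\}_+\di t+\{\varphi(m_T)-c\}_+,\qquad m\in\Cc.
\]
The unconstrained problem of \cite[Section 4]{GPW} and its zero level are
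\[
\Uc_c(z)=\inf_{\alpha,\beta}\E\Big[\Big\{C^\alpha-z-\int_0^T\beta_t\,\di W^0_t\Big\}_++P_c(\mu^\alpha)\Big],\qquad \Zc(c)=\inf\{z\in\R:\ \Uc_c(z)=0\},
\]
where $\alpha\in\Ac$ and $\beta$ is $\F^0$-progressive and square integrable. Let $\Yc_c$ be defined like $\Uc_c$, with $\{S_0-c\}_+$ in place of $P_c$. This is the supremum penalty of \cite[Section 2]{GPW}.

The control $\beta$ can be eliminated. The expectation of the first term is at least $\{J(\alpha)-z\}_+$ by Jensen's inequality. This bound is approached, because stochastic integrals are dense among centred variables of $L^1(\Fc^0_T)$. Therefore
\begin{equation}\label{eq:nobeta}
\Uc_c(z)=\inf_{\alpha\in\Ac}\big[\{J(\alpha)-z\}_++\E P_c(\mu^\alpha)\big],
\end{equation}
and likewise for $\Yc_c$.

\subsection{Representation of the value function}

We say that $\bar\alpha$ is an \emph{$\eps$-modification} of $\alpha$ if the two controls agree up to an $\F^0$-stopping time $\tau$, with values in $[0,T]\cup\{\infty\}$, such that $\P(\tau<\infty)\le\eps$.

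\begin{Theorem}\label{th:main}
Let Assumptions \ref{ass:data} and \ref{ass:rigid} hold.
\begin{enumerate}
\item For every $c\in\R$, the functions $\Uc_c$ and $\Yc_c$ have the same zeros, and
\[
\Zc(c)=V(c+)\le V(c)\le V(c-)=\Zc(c-).
\]
Thus $V(c)=\Zc(c)$ if and only if $V$ is right-continuous at $c$. This is the case for all $c$ outside an at most countable set.
\item For all $c,z\in\R$ and $\eps>0$ there is $\delta>0$ with the following property. Every $\alpha\in\Ac$ with $J(\alpha)\le z$ and $\P(P_c(\mu^\alpha)>\delta)\le\delta$ has an $\eps$-modification $\bar\alpha\in\Ac$ such that
\[
J(\bar\alpha)\le J(\alpha)+\eps,\qquad S_0(\mu^{\bar\alpha})\le c+\eps\quad\text{almost surely.}
\]
\end{enumerate}
\end{Theorem}

By Markov's inequality, the second assertion applies to the nearly optimal controls of $\Uc_c(\Zc(c))$. If $k=0$ the flow $\mu^\alpha$ is deterministic, and the statement about the zeros of $\Yc_c$ is elementary. The substance of the theorem lies in the case $k\ge1$. Its counterpart for $k=0$ is Theorem \ref{th:as}.

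\begin{cor}\label{cor:convex}
Under the same assumptions, let $c_*=\inf\{c:V(c)<\infty\}$. Then $V(c)=\Zc(c)$ for every $c\ne c_*$ in each of the following cases.
\begin{enumerate}
\item The set $A$ is convex, $b,\sigma,\sigma^0$ are affine in $x$, $a$ and the mean of $\nu$, and $\widehat f(t,\cdot)$, $\widehat g$, $\Psi(t,\cdot)$, $\varphi$ are convex as functions of random variables.
\item The coefficients $b,\sigma,\sigma^0$ do not depend on $\nu$, and $\widehat f(t,\cdot)$, $\widehat g$, $\Psi(t,\cdot)$, $\varphi$ are convex under mixtures of measures.
\end{enumerate}
\end{cor}

Both results are proved in Section \ref{sec:proofs}.

\subsection{Proofs}\label{sec:proofs}

The letter $K$ denotes constants that do not depend on the control or on the initial time.

\paragraph{Normalization of the cost.}
Let $\rho(t)=K_1e^{K_2(T-t)}$. Replace $g$ by $g+K_1(1+|x|^2)$, and $f$ by
\[
f+K_3+\rho(t)\big(K_2|x|^2-2x\cdot b-|\sigma|^2-|\sigma^0|^2\big).
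\]
By It\^o's formula for $\rho(t)|X_t|^2$, this adds to $J$ a constant independent of $\alpha$, which is harmless by \eqref{eq:nobeta}. Assumption \ref{ass:data} remains true with other constants. Choose $K_1$, then $K_2$, then $K_3$ large. Since $p>2$, after decreasing $\kappa$ we get, for random variables $\xi,a$ on $\Omega^1$,
\begin{equation}\label{eq:norm}
\begin{gathered}
\|\xi\|^2+\kappa\E^1|a|^p\le\widehat f(t,\Lc^1(\xi,a))\le K(1+\|\xi\|^2+\E^1|a|^p),\\
\|\xi\|^2\le\widehat g(\Lc^1(\xi))\le K(1+\|\xi\|^2).
\end{gathered}
\end{equation}
We assume this from now on. In particular the costs are nonnegative.

\paragraph{The dynamic problem.}
Let $\Dc=\{(t,\xi):t\in[0,T],\ \xi\in H_t\}\subset[0,T]\times H_T$. For $(t,\xi)\in\Dc$, let $X^{t,\xi,\alpha}$ solve \eqref{eq:sde} on $[t,T]$ and equal $\xi$ on $[0,t]$. Its flow of conditional laws is $\mu^{t,\xi,\alpha}$, and its expected cost on $[t,T]$ is $J(t,\xi,\alpha)$. With $\eta^2=\E|\xi-\xi'|^2$, we have
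\begin{align}
\E\sup_s|X_s^{t,\xi,\alpha}|^l&\le K\Big(1+\E|\xi|^l+\E\int_t^T|\alpha_s|^l\di s\Big),\qquad l\in\{2,p\},\label{eq:mom}\\
\E\sup_s|X_s^{t,\xi,\alpha}-X_s^{t,\xi',\alpha}|^2&\le K\eta^2,\label{eq:lip}\\
J(t,\xi',\alpha)&\le J(t,\xi,\alpha)+K\eta\sqrt{1+J(t,\xi,\alpha)}+K\eta^2.\label{eq:cost}
\end{align}
The first two bounds are the usual consequences of the Burkholder-Davis-Gundy and Gronwall inequalities. The third follows from \eqref{eq:lip}, the local Lipschitz property of $f,g$, the Cauchy-Schwarz inequality and \eqref{eq:norm}. All three also hold for $\Fc_t$-measurable initial conditions. The same estimates and dominated convergence show that $(t,\xi,\alpha)\mapsto(X^{t,\xi,\alpha},J(t,\xi,\alpha))$ is continuous from $\Dc\times\Ac$ into $L^2(\Omega;C([0,T];\R^d))\times\R$. For fixed $(t,\xi)$, a family of controls has bounded cost if and only if it is bounded in $L^p$ on $[t,T]$.

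Let $\Ac_t\subset\Ac$ consist of the controls that are progressive for the filtration of $(U,W,W^0_{\cdot\vee t}-W^0_t)$, and let $\T=(\mathbb Q\cap[0,T])\cup\{T\}$. Then
\begin{equation}\label{eq:dense}
\textstyle\bigcup_{t'\in\T,\,t'\ge t}\Ac_{t'}\ \text{ is dense in }\Ac_t .
\end{equation}
Indeed, step controls with finitely many values are dense. The events defining them can be approximated by events that involve $W^0$ only through its increments after $t'$, as $t'\downarrow t$.

We use the standard \emph{conditioning property}, see \cite{CTT16,PW17}. Let $X=X^{t,\xi,\alpha}$ and let $\tau\ge t$ be an $\F^0$-stopping time. For a.e.\ $\omega\in\Omega^0$ with $\tau(\omega)\le T$, the control $\alpha^\omega$ obtained by freezing $W^0$ to $\omega$ on $[0,\tau(\omega)]$ belongs to $\Ac_{\tau(\omega)}$. Moreover, given $\Fc^0_\tau$, the process $X$ after $\tau$ is the solution started from $(\tau(\omega),X_\tau(\omega))\in\Dc$ with control $\alpha^\omega$. (The equation holds under almost every conditional probability, and has a unique solution.) If $\alpha\in\Ac_{t'}$ and $\tau(\omega)\le t'$, then $\alpha^\omega=\alpha$.

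\begin{lem}[Compactness]\label{lem:tight}
Let $(t,\xi)\in\Dc$, and let $(\alpha^n)$ be controls with bounded cost, with states $X^n$ and flows $\mu^n$. Then the variables $\sup_s|X^n_s|^2$ are uniformly integrable, and the laws of $\mu^n$ are tight on $\Cc$. If moreover $t=0$ and $P_c(\mu^n)\to0$ in probability, then $\E\{S_0(\mu^n)-c\}_+\to0$. When $\varphi=\Psi(T,\cdot)$, the terminal term of $P_c$ is not needed for this.
\end{lem}

\begin{proof}
Suppose first that $\xi$ is bounded. Uniform integrability follows from \eqref{eq:mom} with $l=p$. For stopping times $\theta\le\theta'\le\theta+h$, H\"older's inequality gives $\E|X^n_{\theta'}-X^n_\theta|^2=O(h^{1-2/p})$ uniformly in $n$. Hence $(X^n)$ is tight by Aldous' criterion.

Given $\eps>0$, choose compact sets $\Gamma_j$ of paths with $\P(X^n\notin\Gamma_j)\le\eps4^{-j}$ for all $n$ and $j\ge1$. With probability at least $1-2\eps$, the measure $\Lc^1(X^n)$ gives mass at most $2^{-j}$ to the complement of $\Gamma_j$ for every $j$, and has $p$-th moment at most $\eps^{-1}\sup_n\E\sup_s|X^n_s|^p$. Such measures form a relatively compact subset of $\Pc_2(C([0,T];\R^d))$. The map sending a measure to its flow of marginals is $1$-Lipschitz, so $(\mu^n)$ is tight. For general $\xi$, truncate $\xi$. By \eqref{eq:lip} the error is small in $L^2$ uniformly in $n$, and both properties are preserved.

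Finally, $P_c$ and $S_0$ are continuous on $\Cc$. Every limit law of $(\mu^n)$ is carried by $\{P_c=0\}$, which equals $\{S_0\le c\}$ because $s\mapsto\Psi(s,m_s)$ is continuous. So $\{S_0(\mu^n)-c\}_+\to0$ in probability. These variables are bounded in $L^2$, hence they converge in $L^1$.
\end{proof}

The next lemma is the only place where Assumption \ref{ass:rigid} enters.

\begin{lem}[Almost sure stability]\label{lem:rigid}
For $\xi,\xi'\in H_t$ and $\alpha\in\Ac$,
\[
|S_t(\mu^{t,\xi,\alpha})-S_t(\mu^{t,\xi',\alpha})|\le K\|\xi-\xi'\|\quad\text{a.s.}
\]
\end{lem}

\begin{proof}
Put $Y=\Pi(X^{t,\xi,\alpha}-X^{t,\xi',\alpha})$, $\bar Y=\E^1Y$ and $\tilde Y=Y-\bar Y$. The differences $\Delta b,\Delta\sigma$ of the projected coefficients satisfy $\|\Delta b_s\|+\|\Delta\sigma_s\|\le K\|Y_s\|$. The terms $\gamma_j$ cancel, so that
\begin{align*}
\di\bar Y_s&=\E^1[\Delta b_s]\,\di s+\textstyle\sum_j(D_j+\bar D_j)\bar Y_s\,\di W^{0,j}_s,\\
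\di\tilde Y_s&=(\Delta b_s-\E^1\Delta b_s)\,\di s+\Delta\sigma_s\,\di W_s+\textstyle\sum_jD_j\tilde Y_s\,\di W^{0,j}_s .
\end{align*}
By skew-symmetry, It\^o's formula for $\tilde Y^\top Q\tilde Y+\bar Y^\top\bar Q\bar Y$ has no term in $\di W^0$. The term in $\di W$ vanishes under $\E^1$. The continuous process $N=\E^1[\tilde Y^\top Q\tilde Y]+\bar Y^\top\bar Q\bar Y$ is comparable to $\|Y\|^2$, and therefore satisfies $N_s\le N_t+K\int_t^sN_u\di u$ a.s. Gronwall's lemma gives $\sup_s\|Y_s\|\le K\|\xi-\xi'\|$ a.s. We conclude by the Lipschitz property of $\Psi$ and $\varphi$.
\end{proof}

For integers $\lambda\ge1$ and $(t,\xi)\in\Dc$, define
\[
v^c_\lambda(t,\xi)=\inf_{\alpha\in\Ac_t}\big[J(t,\xi,\alpha)+\lambda\,\E\{S_t(\mu^{t,\xi,\alpha})-c\}_+\big],\qquad v^c=\sup_\lambda v^c_\lambda .
\]

\begin{lem}\label{lem:v}
\begin{enumerate}
\item[(a)] $v^c(t,\xi)$ is the least value of $\liminf_nJ(t,\xi,\alpha^n)$ over the sequences in $\Ac_t$ with $\E\{S_t(\mu^{t,\xi,\alpha^n})-c\}_+\to0$. If it is finite, then $\Psi(t,\Lc^1(\xi))\le c$, and also $\varphi(\Lc^1(\xi))\le c$ when $t=T$.
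\item[(b)] $v^c_\lambda(t,\xi)$ depends on $\xi$ only through its law $\mu$, and is continuous in $\mu$, uniformly in $t$. We write $v^c_\lambda(t,\mu)$ and $v^c(t,\mu)$.
\item[(c)] For $m\in\Cc$ and $s<T$, we have $v^c_\lambda(s,m_s)\le\liminf_{s'\downarrow s}v^c_\lambda(s',m_{s'})$.
\item[(d)] For $c'>c$ and $R\ge0$ there is $\eta>0$ such that, for all $s,\mu,\mu'$,
\[
v^c(s,\mu)\le R\ \text{ and }\ \Wc_2(\mu,\mu')\le\eta\quad\Longrightarrow\quad v^{c'}(s,\mu')<R+1.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Every such sequence satisfies $v^c_\lambda\le\liminf_nJ(t,\xi,\alpha^n)$ for all $\lambda$. If $v^c<\infty$, then $1/n$-optimal controls for $v^c_n$ form such a sequence, since $J\ge0$, and their costs are at most $v^c+1/n$. The last claim holds because $\mu_t^{t,\xi,\alpha}=\Lc^1(\xi)$ for all $\alpha$.

(b) The constant control $a_0$ shows that $v^c_\lambda$ is bounded on bounded sets. By \eqref{eq:lip} and \eqref{eq:cost}, it is then locally Lipschitz in $\xi$, uniformly in $t$. Let $\xi,\xi'\in H_t$ have the same law and finitely many values. The canonical space of $(U,W_{\cdot\wedge t})$ is standard and atomless. Two such spaces of equal mass are isomorphic \cite[Theorem 17.41]{K95}, and we apply this to the level sets of $\xi$ and $\xi'$. We get a measure-preserving automorphism that carries $\xi$ to $\xi'$. Extend it by the identity on $W^0$ and on the increments of $W$ after $t$. Composition with it permutes the restrictions to $[t,T]$ of the controls in $\Ac_t$, and preserves conditional laws. Hence $v^c_\lambda(t,\xi)=v^c_\lambda(t,\xi')$. The general case follows by applying the same quantization to $\xi$ and $\xi'$. Continuity in $\mu$ follows by realizing optimal couplings in $H_0$.

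(c) By (b) we may replace $m_{s'}$ by $m_s$. Let $\xi\in H_0$ have law $m_s$. Take $\alpha\in\Ac_{s'}\subset\Ac_s$ that is $(s'-s)$-optimal for $v^c_\lambda(s',\xi)$ and equal to $a_0$ before $s'$. Then $\E\sup_{u\le s'}|X_u^{s,\xi,\alpha}-\xi|^2=O(s'-s)$. By \eqref{eq:lip}, \eqref{eq:cost} and the continuity of $\Psi$, the penalized cost of $\alpha$ from $(s,\xi)$ is at most $v^c_\lambda(s',\xi)+o(1)$.

(d) Let $\xi,\xi'\in H_0$ be an optimal coupling of $\mu,\mu'$. Take the sequence given by (a) at $(s,\xi)$, and use it from $(s,\xi')$. Lemma \ref{lem:rigid} and \eqref{eq:cost} give $v^{c+K\eta}(s,\mu')\le R+K\eta\sqrt{1+R}+K\eta^2$.
\end{proof}

\paragraph{Corridors.}
Fix a countable dense set $\Cc_0\subset\Cc$. A \emph{corridor} is a triple $O=(I,r,R)$, where $I\subset\Cc_0$ is finite and nonempty, $r>0$ is rational, and $R\ge1$ is an integer. It is \emph{$c$-safe from $t$} if
\[
v^c(s,\mu)<R\quad\text{whenever } s\in[t,T]\text{ and }\min_{m\in I}\Wc_2(\mu,m_s)\le r .
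\]
The exit time after $t$ of a flow $\mu\in\Cc$ is
\[
\tau^O_t(\mu)=\inf\Big\{s\in[t,T]:\ \min_{m\in I}\sup_{u\in[t,s]}\Wc_2(\mu_u,m_u)\ge r\Big\}\in[t,T]\cup\{\infty\}.
\]
The function of $s$ in this definition is continuous. So, if $O$ is $c$-safe from $t$,
\begin{equation}\label{eq:safe}
\tau^O_t(\mu)>t\quad\Longrightarrow\quad v^c(s,\mu_s)<R\ \text{ for all }s\in[t,\tau^O_t(\mu)\wedge T].
\end{equation}
If $\mu$ is a random flow with $\mu_t$ deterministic and $\P(\tau^O_t(\mu)<\infty)<1$, then $\min_{m\in I}\Wc_2(\mu_t,m_t)<r$, and the condition $\tau^O_t(\mu)>t$ always holds.

\begin{lem}[Key estimate]\label{lem:key}
Let $(t,\xi)\in\Dc$, and let $\alpha^n\in\Ac_t$ have bounded cost and satisfy $\E\{S_t(\mu^{t,\xi,\alpha^n})-c\}_+\to0$. Let $c'>c$ and $\delta\in(0,1)$. There is a corridor $O=(I,r,R)$, $c'$-safe from $t$, such that for infinitely many $n$ the control $\alpha^n$ has a $\delta$-modification $\hat\alpha^n\in\Ac_t$ with
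\[
J(t,\xi,\hat\alpha^n)<J(t,\xi,\alpha^n)+\delta,\qquad R\;\P\big(\tau^O_t(\mu^{t,\xi,\hat\alpha^n})<\infty\big)<\delta .
\]
\end{lem}

\begin{proof}
We pass to subsequences without changing the notation.

\emph{Step 1: uniformly integrable costs.} This is the classical subsequence splitting argument. The running costs $F_n=\int_t^T\widehat f(s,\nu^n_s)\di s\ge0$ are bounded in $L^1$, so we may assume that they converge in law to an integrable variable $F$. Choose $\ell_n\to\infty$ so slowly that $\E[F_n\wedge\ell_n]\to\E F$. As $F_n\wedge\ell_n\to F$ in law, this sequence is uniformly integrable.

Let $\theta_n$ be the first time at which the accumulated running cost reaches $\ell_n$. Then $\P(\theta_n<\infty)\le\E F_n/\ell_n\to0$. Let $\hat\alpha^n\in\Ac_t$ equal $\alpha^n$ up to $\theta_n$ and $a_0$ afterwards. Denote its state, flow and realized cost by $\hat X^n$, $\hat\mu^n$ and $C_n$. By \eqref{eq:norm},
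\[
C_n\le F_n\wedge\ell_n+\widehat g(\mu_T^{t,\xi,\alpha^n})+K\big(1+\sup_s\|\hat X^n_s\|^2\big)\1_{\theta_n<\infty}.
\]
Lemma \ref{lem:tight} applies to both sequences of controls. It follows that $(C_n)$ is uniformly integrable, that $J(t,\xi,\hat\alpha^n)\le J(t,\xi,\alpha^n)+o(1)$, and that $\E\{S_t(\hat\mu^n)-c\}_+\to0$. We may also assume that $(\hat\mu^n,C_n)$ converges in law to some $(\mu^\infty,C_\infty)$, with $C_\infty$ integrable.

\emph{Step 2: a maximal inequality for the limit.} Fix $\lambda$ and set $\zeta_\lambda(m)=\sup_{s\in[t,T]}v^c_\lambda(s,m_s)$. By Lemma \ref{lem:v}(b), $\zeta_\lambda$ is lower semicontinuous on $\Cc$. By Lemma \ref{lem:v}(c), the supremum may be restricted to $s\in\T$. Put
\[
G_n=C_n+\lambda\{S_t(\hat\mu^n)-c\}_+,\qquad M^n_s=\E[G_n\,|\,\Fc^0_s].
\]
The conditioning property and $\widehat f\ge0$ give $v^c_\lambda(s,\hat\mu^n_s)\le M^n_s$ a.s.\ for each $s\ge t$. Hence $\zeta_\lambda(\hat\mu^n)\le\sup_sM^n_s$. For an integer $N\ge1$, Doob's inequality for the submartingale $\{M^n-N\}_+$ yields
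\[
N\,\P(\zeta_\lambda(\hat\mu^n)>2N)\le\E\{G_n-N\}_+ .
\]
As $n\to\infty$, the right-hand side tends to $\E\{C_\infty-N\}_+$, which does not depend on $\lambda$. The set $\{\zeta_\lambda>2N\}$ is open, so the inequality passes to $\mu^\infty$. Letting $\lambda\uparrow\infty$, we find that the closed set
\[
\Gamma_N=\{m\in\Cc:\ v^c(s,m_s)\le2N\text{ for all }s\in[t,T]\}
\]
satisfies $N\,\P(\mu^\infty\notin\Gamma_N)\le\E\{C_\infty-N\}_+$. This tends to $0$ as $N\to\infty$. Fix $N$ such that $R=2N+1$ satisfies $R\,\P(\mu^\infty\notin\Gamma_N)<\delta$.

\emph{Step 3: the corridor.} Let $\eta$ be given by Lemma \ref{lem:v}(d) for the bound $2N$, and take a rational $r\in(0,\eta/2]$. The open balls of radius $r$ that are centred in $\Cc_0$ and meet $\Gamma_N$ form a countable cover of $\Gamma_N$. So finitely many of them have a union $B$ with $R\,\P(\mu^\infty\notin B)<\delta$. Let $I$ be the set of their centres. By the choice of $r$, the corridor $O=(I,r,R)$ is $c'$-safe from $t$. Since $B$ is open, $R\,\P(\hat\mu^n\notin B)<\delta$ for large $n$. Finally $\tau^O_t=\infty$ on $B$.
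\end{proof}

\begin{lem}[Restarts]\label{lem:restart}
Let $\alpha\in\Ac$, let $\tau_0$ be an $\F^0$-stopping time, and let $R_0$ be a positive integer-valued $\Fc^0_{\tau_0}$-measurable variable. Assume that $v^c(\tau_0,\mu^\alpha_{\tau_0})<R_0$ on $\{\tau_0<\infty\}$ and that $\E[R_0\1_{\tau_0<\infty}]<\infty$. For $\eps\in(0,1)$, there is $\bar\alpha\in\Ac$, equal to $\alpha$ up to $\tau_0$, such that
\[
J(\bar\alpha)\le J(\alpha)+\E[R_0\1_{\tau_0<\infty}]+\eps,\qquad S_{\tau_0}(\mu^{\bar\alpha})\le c+\eps\quad\text{a.s. on }\{\tau_0<\infty\}.
\]
\end{lem}

\begin{proof}
Put $\delta_i=\eps2^{-i}$ and $c_i=c+\eps-\delta_i$ for $i\ge0$.

\emph{Step 1: countably many plans.} A \emph{plan} is a triple $\pi=(t',\alpha',O)$, where $t'\in\T$, the control $\alpha'$ belongs to a fixed countable dense subset of $\Ac_{t'}$, and $O=(I,r,R)$ is a corridor. We enumerate the plans once and for all. For integers $i,z\ge1$, let $B(\pi,i,z)$ be the set of $(t,\xi)\in\Dc$ such that
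\[
t\le t',\qquad O\text{ is $c_i$-safe from }t,\qquad J(t,\xi,\alpha')<z,\qquad R\;\P\big(\tau^O_t(\mu^{t,\xi,\alpha'})<\infty\big)<\delta_i .
\]
The first two conditions restrict $t$ to an interval. The last two are open conditions on $(t,\xi,\alpha')$, because $\{(t,\mu):\tau^O_t(\mu)<\infty\}$ is closed. Hence $B(\pi,i,z)$ is Borel. Moreover
\begin{equation}\label{eq:cover}
\{v^{c_{i-1}}<z\}\subset\textstyle\bigcup_\pi B(\pi,i,z).
\end{equation}
Indeed, at a point of the left-hand side, Lemmas \ref{lem:v}(a) and \ref{lem:key} provide a corridor and a control in $\Ac_t$ satisfying the last three conditions. By openness and \eqref{eq:dense}, this control can be replaced by that of a plan with $t'\ge t$.

\emph{Step 2: induction.} Set $\alpha^0=\alpha$. Suppose that $(\alpha^{i-1},\tau_{i-1},R_{i-1})$ satisfies the hypotheses of the lemma at level $c_{i-1}$. On $\{\tau_{i-1}=\infty\}$ we change nothing. On $\{\tau_{i-1}<\infty\}$, use \eqref{eq:cover} to select the first plan $\pi=(t',\alpha',O)$ such that
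\[
\big(\tau_{i-1},X^{\alpha^{i-1}}_{\tau_{i-1}}\big)\in B(\pi,i,R_{i-1}).
\]
This choice is $\Fc^0_{\tau_{i-1}}$-measurable, since the state is a continuous $\F^0$-adapted process with values in $H_T$. Let $\alpha^i$ equal $\alpha^{i-1}$ up to $\tau_{i-1}$, and $\alpha'$ afterwards.

As $\tau_{i-1}\le t'$, conditioning on $\Fc^0_{\tau_{i-1}}$ does not alter $\alpha'$. So by \eqref{eq:norm} the conditional expectation of $\kappa\int_{\tau_{i-1}}^T|\alpha^i_s|^p\di s$ is less than $R_{i-1}$, and $\alpha^i\in\Ac$. Let $R_i$ be the integer of the selected corridor, and let $\tau_i=\tau^O_{\tau_{i-1}}(\mu^{\alpha^i})$. The conditioning property, the nonnegativity of the costs and \eqref{eq:safe} give
\begin{gather}
J(\alpha^i)\le J(\alpha^{i-1})+\E[R_{i-1}\1_{\tau_{i-1}<\infty}],\qquad \E[R_i\1_{\tau_i<\infty}]\le\delta_i,\label{eq:ind1}\\
v^{c_i}(s,\mu^{\alpha^i}_s)<R_i\quad\text{for }\tau_{i-1}\le s\le\tau_i\wedge T.\label{eq:ind2}
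\end{gather}
In particular $(\alpha^i,\tau_i,R_i)$ satisfies the hypotheses at level $c_i$.

\emph{Step 3: the limit.} The times $\tau_i$ increase, and $\P(\tau_i<\infty)\le\delta_i\to0$. So almost surely $\tau_i=\infty$ for some $i$. Define $\bar\alpha=\alpha^i$ up to $\tau_i$. By \eqref{eq:ind1},
\[
\sup_iJ(\alpha^i)\le J(\alpha)+\E[R_0\1_{\tau_0<\infty}]+\eps .
\]
Fatou's lemma and \eqref{eq:norm} show that $\bar\alpha\in\Ac$. As $\tau_i$ is an $\F^0$-stopping time, the states and the conditional laws of $\bar\alpha$ and $\alpha^i$ agree up to $\tau_i$. A second use of Fatou's lemma gives the bound on $J(\bar\alpha)$. The intervals in \eqref{eq:ind2} cover $[\tau_0,T]$ almost surely, so the constraint follows from Lemma \ref{lem:v}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
2) Suppose that the assertion fails for some $c,z$ and $\eps\in(0,1)$. Let $\alpha^n$ be a counterexample for $\delta=1/n$. By Lemma \ref{lem:tight}, $\E\{S_0(\mu^{\alpha^n})-c\}_+\to0$. Apply Lemma \ref{lem:key} at $(0,X_0)$ with $c'=c+\eps/2$ and $\delta=\eps/3$, and fix one of the indices $n$ that it provides.

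Let $\tau_0=\tau^O_0(\mu^{\hat\alpha^n})$. The initial law is deterministic, so $\tau_0>0$. By \eqref{eq:safe}, $v^{c'}(s,\mu_s^{\hat\alpha^n})<R$ on $[0,\tau_0\wedge T]$. Thus the running constraint holds at level $c'$ up to $\tau_0\wedge T$, and so does the terminal one on $\{\tau_0=\infty\}$. Apply Lemma \ref{lem:restart} to $\hat\alpha^n$ at level $c'$, with $R_0=R$ and tolerance $\eps/3$. We obtain a $2\eps/3$-modification of $\alpha^n$ that is admissible at level $c+\eps$ and costs at most $J(\alpha^n)+\eps$. This is a contradiction.

1) If $V(c+)\le z$, then for each $\eps>0$ there is a control admissible at level $c+\eps$ with cost at most $z+\eps$. Hence $\Yc_c(z)=0$. This implies $\Uc_c(z)=0$, because $\Uc_c\le(T+1)\Yc_c$. If $\Uc_c(z)=0$, then \eqref{eq:nobeta}, Markov's inequality and 2) give $V(c+\eps)\le z+2\eps$ for all $\eps>0$, so $V(c+)\le z$. The three conditions are therefore equivalent, and $\Zc(c)=V(c+)$. The remaining claims follow from the monotonicity of $V$.
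\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
For $c<c_*$ both sides are infinite. In the first case, the state is an affine function of the control, so $V$ is convex. Being finite on $(c_*,\infty)$, it is continuous there.

In the second case, note that $\Zc(c)=v^c(0,X_0)$ by Theorem \ref{th:main} and Lemma \ref{lem:v}(a). Regard $X_0$ and two controls $\alpha^1,\alpha^2$ as functions of $U$ and of the Brownian motions, and put $U'=2U\bmod1$. Start from $X_0(U')$, which has the law of $X_0$. Use $\alpha^1(U',\cdot)$ if $U<1/2$ and $\alpha^2(U',\cdot)$ otherwise. The resulting conditional laws are the averages of those of $\alpha^1$ and $\alpha^2$. By Lemma \ref{lem:v}(a) and (b), $\Zc$ is midpoint convex. It is monotone and finite on $(c_*,\infty)$, hence continuous there, and Theorem \ref{th:main} applies.
\end{proof}

\section{Extension to almost sure constraints on the state}\label{sec:as}

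In this section there is no common noise, and the constraint is
\begin{equation}\label{eq:psi}
\psi(t,X_t)\le c\quad\text{for all }t\in[0,T],\ \text{a.s.},
\end{equation}
where $\psi$ is continuous, and Lipschitz in $x$ uniformly in $t$. As in \cite[Remark 2.1]{GPW}, it can be written as the constraint in law $\E\{\psi(t,X_t)-c\}_+\le0$. Theorem \ref{th:main} would relax this inequality, and would thus allow large violations on small events. Here we only allow an increase of $c$ in \eqref{eq:psi}.

\subsection{Representation of the value function}

Let $V_\psi(c)$ be the infimum of $J$ under \eqref{eq:psi}. Let $\Zc_\psi(c)$ be the infimum of the numbers $z$ such that
\begin{equation}\label{eq:Zpsi}
\inf_{\alpha\in\Ac}\Big[\{J(\alpha)-z\}_++\int_0^T\E\{\psi(t,X^\alpha_t)-c\}_+\,\di t\Big]=0 .
\end{equation}
We assume points 1 and 2 of Assumption \ref{ass:data} throughout.

\begin{Pro}[Standard diffusions]\label{pro:standard}
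Suppose that $b,\sigma,f,g$ do not depend on the law. Suppose also that Assumption \ref{ass:rigid} holds with $\sigma$ in place of $\sigma^0$ and $\psi$ in place of $\Psi$, for instance that $\sigma=\sigma(t,a)$. Then assertion 2 of Theorem \ref{th:main} holds with $X^\alpha,\F,\psi,\psi(T,\cdot)$ in place of $\mu^\alpha,\F^0,\Psi,\varphi$. Moreover $\Zc_\psi(c)=V_\psi(c+)$ for all $c$.
\end{Pro}

\begin{Theorem}\label{th:as}
Suppose that $b$ and $f$ depend on $\nu$ only through the law of the state, and that $\sigma=\sigma(t,a)$. Then $\Zc_\psi(c)=V_\psi(c+)$ for all $c$. In particular $V_\psi(c)=\Zc_\psi(c)$ outside an at most countable set. The same holds if the time integral in \eqref{eq:Zpsi} is replaced by a supremum.
\end{Theorem}

\subsection{Proofs for almost sure constraints}

\begin{proof}[Proof of Proposition \ref{pro:standard}]
We repeat Section \ref{sec:proofs} with $\Omega^1$ reduced to a point and with $W$ in the role of $W^0$. Then $H_t=\R^d$ and $\Cc=C([0,T];\R^d)$, and the law invariance in Lemma \ref{lem:v}(b) is not needed. The one new feature is that $X_0$ and the given controls depend on $U$, which now belongs to the filtration on which we condition. Conditioning freezes $U$ as well, so Lemmas \ref{lem:tight}, \ref{lem:key} and \ref{lem:restart} hold for trajectories started from $X_0$, with the same proofs.

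In the proof of Theorem \ref{th:main}, the event $\{\tau_0=0\}$ may now have positive probability. Conditioning at time $0$ gives
\[
\E\,v^c_\lambda(0,X_0)\le J(\alpha^n)+\lambda\,\E\{S_0(X^{\alpha^n})-c\}_+ .
\]
Letting $n\to\infty$ and then $\lambda\to\infty$, we see that $v^c(0,X_0)$ is integrable. Take $R_0=R$ on $\{\tau_0>0\}$ and $R_0=\lfloor v^c(0,X_0)\rfloor+1$ on $\{\tau_0=0\}$. Since $v^{c'}\le v^c$, Lemma \ref{lem:restart} applies. With $\delta$ the tolerance used in Lemma \ref{lem:key},
\[
\E[R_0\1_{\tau_0<\infty}]\le\delta+\E[(v^c(0,X_0)+1)\1_{\tau_0=0}],\qquad\P(\tau_0=0)\le\delta .
\]
The first quantity is at most $\eps/3$ if $\delta\le\eps/3$ is small enough, and the proof ends as before. For the identity $\Zc_\psi(c)=V_\psi(c+)$, the absence of a terminal penalty in \eqref{eq:Zpsi} is covered by the last sentence of Lemma \ref{lem:tight}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:as}]
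If $V_\psi(c+)\le z$, then \eqref{eq:Zpsi} clearly holds with the supremum, and this implies that it holds with the integral. Conversely, assume \eqref{eq:Zpsi}, and let $(\alpha^n)$ be a minimizing sequence. The flows $\mu^{\alpha^n}$ are deterministic, so by Lemma \ref{lem:tight} we may assume that they converge to some $m\in\Cc$.

Replace the law of the state by $m$ in $b,f,g$. This gives a standard problem covered by Proposition \ref{pro:standard}. Denote its state, flow of laws and cost by $\tilde X^\alpha$, $\tilde\mu^\alpha$ and $\tilde J$. The stochastic integrals in $X^\alpha$ and $\tilde X^\alpha$ coincide, so Gronwall's lemma gives, for every $\alpha$,
\[
\sup_{s\le t}|X^\alpha_s-\tilde X^\alpha_s|\le K\int_0^t\Wc_2(\mu^\alpha_s,m_s)\,\di s\quad\text{a.s.}
\]
The right-hand side also bounds $\Wc_2(\mu^\alpha_t,\tilde\mu^\alpha_t)$. A second use of Gronwall's lemma and the local Lipschitz property of $f,g$ yield the following. Along any sequence of controls bounded in $L^p$, if one of the flows $\mu^\alpha$, $\tilde\mu^\alpha$ tends to $m$, then both do, and
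\begin{equation}\label{eq:frozen}
\operatorname*{ess\,sup}\ \sup_t|X^\alpha_t-\tilde X^\alpha_t|\to0,\qquad J(\alpha)-\tilde J(\alpha)\to0 .
\end{equation}

Apply this to $(\alpha^n)$. We get $\limsup_n\tilde J(\alpha^n)\le z$, and the expected penalty of $\tilde X^{\alpha^n}$ tends to $0$. By Lemma \ref{lem:tight} and Proposition \ref{pro:standard}, for large $n$ there are $\eps_n$-modifications $\bar\alpha^n$ of $\alpha^n$, with $\eps_n\to0$, such that
\[
\tilde J(\bar\alpha^n)\le\tilde J(\alpha^n)+\eps_n,\qquad\sup_t\psi(t,\tilde X_t^{\bar\alpha^n})\le c+\eps_n\quad\text{a.s.}
\]
These controls are bounded in $L^p$. The paths $\tilde X^{\bar\alpha^n}$ and $\tilde X^{\alpha^n}$ coincide outside an event of probability at most $\eps_n$, and their squared supremum norms are uniformly integrable. Hence $\tilde\mu^{\bar\alpha^n}\to m$, and \eqref{eq:frozen} holds along $(\bar\alpha^n)$. So $\bar\alpha^n$ satisfies \eqref{eq:psi} at a deterministic level $c+o(1)$, and $J(\bar\alpha^n)\le z+o(1)$. Therefore $V_\psi(c+)\le z$.
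\end{proof}

\section{Counterexamples and sharpness}\label{sec:sharp}

In this section $X_0=0$, and $\bar x,\bar a$ denote the means of the state and of the control under the measure argument.

\subsection{The linear-convex model}

The following example is a dynamic version of the classical duality gaps of conic programming, which go back to Duffin.

\begin{Pro}
There is a problem without common noise that satisfies Assumption (Lin-Conv) of \cite{GPW}, has a closed control set, and has $V(0)=1$ and $\Zc(0)=0$, for both penalties.
\end{Pro}

\begin{proof}
Take $T=d=1$, $\di X_t=\alpha^1_t\di t+\di W_t$, $f=1-a_3$, $g=0$, $\Psi=\varphi=\bar x$, and the closed convex set
\[
A=\{a\in[0,\infty)^2\times[0,1]:\ a_3^2\le a_1a_2\}.
\]
The constraint $\E X_t\le0$ forces $\alpha^1=0$, hence $\alpha^3=0$. So $V(0)=1$. The constant control $(\delta,1/\delta,1)$ has cost $0$ and violates the constraint by $\delta$. As $J\ge0$, we get $\Zc(0)=0$.
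\end{proof}

The proof of \cite[Theorem 2.11]{GPW} applies a convexity lemma to the modified constraint $\Psi-\kappa\1_{\Psi\le0}$, which is in general not convex. The statement becomes correct under Slater's condition $V(-\eta)<\infty$ for some $\eta>0$. Indeed, the convex function $V$ is then continuous at $0$, and without common noise the zero level of $\Yc_0$ is $V(0+)$ by its definition.

\subsection{The exceptional set}

\begin{Pro}
Let $\Nc\subset(0,1)$ be countable. There is a problem satisfying Assumptions \ref{ass:data} and \ref{ass:rigid}, with $A$ compact, such that $\{c>0:V(c)\ne\Zc(c)\}=\Nc$.
\end{Pro}

\begin{proof}
Write $\Nc=\{c_1,c_2,\dots\}$ and $h(c)=\sum_{i:\,c_i\ge c}2^{-i}$. This function is nonincreasing and left-continuous, and $h(c)>h(c+)$ exactly for $c\in\Nc$. Complete its graph over $[0,1]$ by vertical segments. Parametrize the resulting curve as $\theta\mapsto(\chi(\theta),y(\theta))$, where $\theta=\chi+h(0)-y\in[0,1+h(0)]\subset[0,2]$, and extend $\chi,y$ by constants. Both are $1$-Lipschitz, $\chi$ is nondecreasing and $y$ is nonincreasing.

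Take $T=1$, $d=3$, $k=0$, $\sigma=0$, $A=[0,2]\times\{-1,1\}$, and
\[
b=(a_1,a_2,|x_2|),\qquad f=0,\qquad g=y(\bar x_1),\qquad\Psi=\varphi=\chi(\bar x_1)+\bar x_3 .
\]
Along a trajectory, $\Psi$ is nondecreasing in time. The mean $\E X^1_1$ can be any number in $[0,2]$. Independently of this choice, $\E X^3_1$ is positive, and it can be made arbitrarily small by switching $\alpha^2$ rapidly. Hence $V(c)=\inf\{y(\theta):\chi(\theta)<c\}=h(c)$ for $c>0$, and $\Zc(c)=h(c+)$ by Theorem \ref{th:main}.
\end{proof}

\subsection{Necessity of rigidity for linear common noise}

\begin{Theorem}
Let $D_j,\bar D_j$, $1\le j\le k$, be constant $d\times d$ matrices. The following are equivalent.
\begin{enumerate}
\item There are symmetric positive definite $Q,\bar Q$ such that all $QD_j$ and $\bar Q(D_j+\bar D_j)$ are skew-symmetric.
\item For every problem satisfying Assumption \ref{ass:data} with $\sigma^0_j=\gamma_j(t,a,\nu_A)+D_jx+\bar D_j\bar x$, we have $V=\Zc$ outside an at most countable set.
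\end{enumerate}
If they fail, there is such a problem with $A=[-1,1]$ and linear dynamics for which $V(c)=T$ and $\Zc(c)=0$ for all $c\ge0$.
\end{Theorem}

\begin{proof}
Theorem \ref{th:main} shows that 1 implies 2. Suppose that 1 fails. If there is no matrix $Q$, put $M_j=D_j$ and $u=a-\bar a$. Otherwise there is no matrix $\bar Q$, and we put $M_j=D_j+\bar D_j$ and $u=\bar a$.

Let $\Gc$ be the group generated by the matrices $e^{sM_j}$, $s\in\R$. If it were bounded, averaging over its compact closure would give an invariant inner product, for which every $M_j$ would be skew-symmetric. So $\Gc$ is unbounded, and $E=\{x:\Gc x\text{ is bounded}\}$ is a proper subspace of $\R^d$. It is invariant under $\Gc$, hence under each $M_j$. Fix $w\notin E$ and take
\[
b=\tfrac12\textstyle\sum_jM_j^2x+uw,\qquad\sigma=0,\quad\gamma_j=0,\qquad f=1-u^2,\quad g=0,\qquad\Psi=\varphi=\|\mu\| .
\]
In the first case $\E^1X$ solves a homogeneous linear equation and vanishes. In the second case the same is true of $X-\E^1X$. In both cases $\|u_t\|\le1$ and, in Stratonovich form,
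\[
\di X_t=u_tw\,\di t+\textstyle\sum_jM_jX_t\circ\di W^{0,j}_t .
\]
With $\Phi_{t,s}$ the fundamental matrix of the homogeneous equation,
\begin{equation}\label{eq:voc}
X_s=\Phi_{t,s}\Big(X_t+\int_t^s\Phi_{t,r}^{-1}w\,u_r\,\di r\Big).
\end{equation}

\emph{The zero level.} Take $\alpha^n_t=\vartheta\operatorname{sign}\sin(nt)$, where $\vartheta=\operatorname{sign}(U-1/2)$ in the first case and $\vartheta=1$ in the second. Then $u=\alpha^n$ and $J(\alpha^n)=0$. By \eqref{eq:voc} and the continuity of $r\mapsto\Phi_{0,r}^{-1}$, we have $\sup_t\|X^n_t\|\to0$ a.s. This variable is dominated by $T|w|\sup_t|\Phi_{0,t}|\sup_t|\Phi_{0,t}^{-1}|$, which is integrable. As $J\ge0$, we get $\Zc(c)=0$ for $c\ge0$.

\emph{The value.} Let $\alpha$ be admissible at level $c\ge0$, as is the control $0$. Fix $t<T$ and $G\in\Gc$. For small $h>0$, the matrix $G$ is the endpoint of the solution of the homogeneous equation driven by a piecewise linear path on $[t,t+h]$, and the range of that solution does not depend on $h$. By the support theorem \cite{SV72}, applied after truncating the coefficients outside a large ball, $\Phi_{t,\cdot}$ stays within distance $\eta$ of that solution with positive probability, for any $\eta>0$. On this event, and for $\eta$ small, \eqref{eq:voc} and $\|X_{t+h}\|\le c$ give
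\[
\|GX_t\|\le c+\eta\|X_t\|+K_Gh ,
\]
with $K_G$ independent of $h$ and $\eta$. The event is independent of $\Fc^0_t$, and both sides are $\Fc^0_t$-measurable. So the inequality holds almost surely. Let $\eta,h\to0$, and let $G$ range over a countable dense subset of $\Gc$. We obtain $\sup_{G\in\Gc}\|GX_t\|\le c$ a.s.

Now $\|GX_t\|^2=\sum_i\lambda_i|Ge_i|^2$, where $(\lambda_i,e_i)$ are the eigenpairs of $\E^1[X_tX_t^\top]$. Thus $e_i\in E$ whenever $\lambda_i>0$, and $X_t\in E$ a.s. Apply to the state equation a linear form that vanishes on $E$ and equals $1$ at $w$. This gives $\int_0^tu_s\di s=0$ for all $t$. Hence $u=0$ and $J(\alpha)=T$.
\end{proof}

\begin{rem}
When $A$ is unbounded, some coercivity is also needed. Take $T=2$, $A=\R$, $f=g=0$, $\Psi=\varphi=\bar x$ and $\di X_t=\alpha_t\1_{t\le1}\di t+\1_{t>1}\di W^0_t$. All our assumptions hold except the lower bound on $f$. No control is admissible at any level, yet the constant controls $-n$ show that $\Zc(c)=0$ for $c\ge0$. Our proof does not cover the borderline case $p=2$ with $A$ unbounded.
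\end{rem}

\end{document}
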